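# How many models can covariate-based penalty weights select? Worst-case bounds for robust time-varying coefficient regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Fang, Fan, Ma and Zhang proposed a penalized least absolute deviation estimator for time-varying coefficient models, with weights computed from a network of the covariates. For given weights, their selection theorem covers at most one support of each size. We determine how far this can be improved by any non-random weights, network and tuning. We consider p bounded elliptical covariates and let the number of subjects tend to infinity. A support is counted if selection and estimation are consistent for all Lipschitz coefficients on it. Suppose that the smallest eigenvalue of the correlation matrix is at least κ. For fixed s and κ and large p, the best weights select p^{Θ(min{s,(1−κ)^{−2}})} supports of size s in the worst case. The exponent therefore stays bounded as s increases. Counting supports of all sizes, the worst-case number is exp{Θ_κ(√p log p)} out of 2^p. If the correlation matrix is only positive definite and p ≥ 2s, the worst-case number of size s is exactly p − s + 1.

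**KEYWORDS** Irrepresentable condition; lower bound; network structure; variable selection; weighted group Lasso

## 1. Introduction

In a longitudinal study, the effect of a covariate often changes during follow-up. Suppose that each of $N$ subjects is measured $M$ times, and that visit $m$ of subject $i$ yields a time $t_{im}\in[0,1]$, covariates $X_{im}\in\mathbb R^p$ and a response $Y_{im}$. With $X^{(0)}_{im}\equiv1$, the time-varying coefficient model is

$$Y_{im}=\sum_{k=0}^pX_{im}^{(k)}\beta_k^*(t_{im})+\epsilon_{im}.\tag{1}$$

Its support is $\mathcal A=\{1\le k\le p:\beta_k^*\ne0\}$. To identify it, Fang et al. [1] combine a least absolute deviation (LAD) loss, a group penalty as in [2], and a Laplacian penalty as in [3]. Their group weights are inverse network degrees, so they do not use the response.

Theorem 2.2 of [1] gives selection consistency with no restriction on the correlation between relevant and irrelevant covariates. However, it assumes $\lambda_1\max_{k\in\mathcal A}w_k=o(b)$ for a quantity $b\le\lambda_1\min_{k\notin\mathcal A}w_k$. The relevant covariates must therefore be those with the smallest weights, and given weights cover at most one support of each size. It is natural to ask how many supports a better analysis, better weights or a better network could cover.

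Much is known about a single support. Its selection is governed by the irrepresentable condition [4–6], which has group and weighted versions [7,8]. Bach [7] notes that any one support satisfies the condition for suitable weights, and argues that weights should depend on the response, as in [5]. For incoherent designs, equal weights handle most supports with random signs [9].

Lower bounds that hold for every choice of weights concern other goals. Zhang et al. [10] treat prediction error, with a hard signal that depends on the penalty. Kelner et al. [11] construct a signal distribution that defeats every invertibly preconditioned Lasso. Their result concerns noiseless recovery from $o(p)$ observations under an ill-conditioned covariance. In the positive direction, Kelner et al. [12] show that rescaling the covariates repairs Lasso prediction in factor models with few factors. We are not aware of earlier bounds of matching order on the number of supports that the best weights select.

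This study gives such bounds, for bounded elliptical covariates and non-random weights and tuning. The main example is a factor model with $O(\log p)$ factors and smallest eigenvalue at least $\kappa$. For fixed $s$ and large $p$, any weights select at most $p^{C/(1-\kappa)^2}$ of its $\binom ps$ supports of size $s$, where $C$ does not depend on $s$. The obstruction persists with unlimited data, and it occurs in the class of models where rescaling succeeds for prediction. We show that the exponent has the right order by constructing weights for every correlation matrix with this eigenvalue bound. We also solve the problem without an eigenvalue bound, and determine the order of the exponent when supports of all sizes are counted.

Section 2 states the setting and results. Section 3 describes the extremal designs, and Section 4 concludes. Proofs are in the Appendices.

## 2. Methods

### 2.1. Penalized estimation

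For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$. For vectors they are Euclidean. The estimator minimizes

$$Q(\beta)=\frac1N\sum_{i,m}\Big|Y_{im}-\sum_{k=0}^pX_{im}^{(k)}\beta_k(t_{im})\Big|+\lambda_1\sum_{k=0}^pw_k\|\beta_k\|+\frac{\lambda_2}2\sum_{j,k=1}^pL_{jk}\langle\beta_j,\beta_k\rangle\tag{2}$$

over $\beta_0,\dots,\beta_p$ in a spline space $\mathcal S_K$. In [1], $L$ is a signed Laplacian and $w_k$ is a regularized inverse degree. We allow any positive weights and any positive semidefinite $L$.

A *rule* is a non-random sequence $(w^{(N)},L^{(N)})$. It may depend on the distribution of the covariates. A support $\mathcal A$ is *selectable* by a rule if there are non-random sequences $K$, $\lambda_1>0$ and $\lambda_2\ge0$, which may depend on $\mathcal A$, with the following property. For every Lipschitz $\beta^*$ with support $\mathcal A$ and every $\eta>0$, the event

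$$\mathcal E_\eta=\{Q\text{ has a minimizer }\hat\beta\text{ with support }\mathcal A\text{ and }\max_k\|\hat\beta_k-\beta_k^*\|\le\eta\}$$

has probability tending to one as $N\to\infty$ with $p$ fixed.

### 2.2. Asymptotic properties

All results use the following conditions.

**(C1)** Subjects are independent and identically distributed, and $M$ is fixed. The arrays of times, covariates and errors are mutually independent. Each $t_{im}$ is uniform on $[0,1]$.

**(C2)** $X_{im}=\Sigma^{1/2}Z_{im}$, where $\Sigma$ is a positive definite correlation matrix and $Z_{im}$ is bounded with $EZ_{im}Z_{im}^\top=I$. The law of $(OZ_{i1},\dots,OZ_{iM})$ is the same for all orthogonal matrices $O$.

**(C3)** The vector $(\epsilon_{i1},\dots,\epsilon_{iM})$ has a density. Its coordinates have median zero and a common density $f$ that is continuous and positive at zero.

**(C4)** $\mathcal S_K$ is a $K$-dimensional space of continuous functions that contains the constants. Its members satisfy $\|g\|_\infty\le C\sqrt K\|g\|$. Every Lipschitz function is within $O(1/K)$ of $\mathcal S_K$ in the supremum norm.

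Condition (C2) holds when the $Z_{im}$ are uniform on the sphere of radius $\sqrt p$, either independent or constant across visits. Condition (C3) allows Cauchy tails and dependence within subjects. Cubic splines with equally spaced knots satisfy (C4).

For $k\notin\mathcal A$, define

$$(b^{\mathcal A}_{kj})_{j\in\mathcal A}=\Sigma_{k\mathcal A}\Sigma_{\mathcal{AA}}^{-1},\qquad \iota(\mathcal A,w)=\max_{k\notin\mathcal A}\frac1{w_k}\sum_{j\in\mathcal A}|b^{\mathcal A}_{kj}|w_j,$$

where an empty sum or maximum is zero. This is the weighted irrepresentable index of [7,8], a weighted form of the exact recovery coefficient of [13]. The next proposition transfers its known role to (2). Part (a) adapts a symmetry argument of Wainwright [6].

**Proposition 2.1:** *Assume (C1)–(C4).*

*(a) Let $0<a\le1/3$ and $\iota(\mathcal A,w)>(1+a)/(1-a)^2$. For every $N$ and all non-random $K$, $L$, $\lambda_1>0$ and $\lambda_2\ge0$, there is a constant $\beta^*$ with support $\mathcal A$ and nonzero values in $\{\pm a,\pm1\}$ such that $\Pr(\mathcal E_{a^2/5})\le1/2$. Consequently, every selectable support satisfies $\limsup_N\iota(\mathcal A,w^{(N)})\le1$.*

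*(b) If $w$ does not depend on $N$ and $\iota(\mathcal A,w)<1$, then $\mathcal A$ is selectable, with $K\asymp N^{1/5}$, $\lambda_1=N^{-3/20}$ and $\lambda_2=0$.*

Let $V_s(\Sigma)$ be the largest number of supports of size $s$ that are selectable by one rule. Define $V(\Sigma)$ in the same way, counting all sizes. For $0<\kappa<1$, let $\mathcal C_p(\kappa)$ be the set of $p\times p$ correlation matrices with smallest eigenvalue at least $\kappa$. The following theorem is the main result.

**Theorem 2.2:** *There is an absolute constant $C$ with the following property. Assume (C1)–(C4), fix $s\ge1$ and $0<\kappa<1$, and set $\nu=\min\{s,(1-\kappa)^{-2}\}$. For all $p\ge p_0(s,\kappa)$,*

*(a) every $\Sigma\in\mathcal C_p(\kappa)$ has $V_s(\Sigma)\ge p^{\nu/8}$;*

*(b) some $\Sigma\in\mathcal C_p(\kappa)$ has $V_s(\Sigma)\le p^{C\nu}$. Moreover, for every $w$, at most $p^{C\nu}$ supports of size $s$ have $\iota(\mathcal A,w)\le2$.*

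The last assertion and Proposition 2.1(a), with $a=1/5$, show that the failure occurs at every sample size.

The theorem also limits the value of prior information, such as the belief that hubs are more often relevant. Suppose that the support is drawn from a distribution whose atoms are at most $p^{-\gamma s}$. For the design in (b), it is selectable with probability at most $p^{C(1-\kappa)^{-2}-\gamma s}$, even if the rule is chosen with knowledge of that distribution.

Without an eigenvalue bound, the worst case can be found exactly.

**Theorem 2.3:** *Assume (C1)–(C4) and $p\ge2s\ge2$. Every positive definite correlation matrix has $V_s(\Sigma)\ge p-s+1$, and equality holds for some such matrix.*

When all sizes are counted, an obstruction appears even at condition numbers close to one.

**Theorem 2.4:** *Assume (C1)–(C4) and fix $0<\kappa<1$. There are $c_\kappa,C_\kappa>0$ such that, for all large $p$,*

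*(a) every $\Sigma\in\mathcal C_p(\kappa)$ has $V(\Sigma)\ge\exp(c_\kappa\sqrt p\log p)$;*

*(b) some correlation matrix with spectrum in $[\kappa,2-\kappa]$ has $V(\Sigma)\le\exp(C_\kappa\sqrt p\log p)$.*

### 2.3. Construction of the weights

The weights behind the positive results use $\Sigma$, and also $s$ when it is prescribed. They have three levels. A set $P$ is almost unpenalized, a set $T$ receives weights of order one, and the other covariates are penalized heavily. The supports that we count have the form $P\cup F$ with $F\subset T$.

In Theorem 2.3, $P$ is any set of size $s-1$, and the weights on $T=P^c$ are the residual standard deviations after regression on $P$. In Theorem 2.2, an exponential tilt finds many covariates that nearly share one common factor, and $P$ absorbs most of that factor. In Theorem 2.4, $P$ is built greedily to reduce partial covariances. Reducing correlations by conditioning or tilting is a known idea [14,15].

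## 3. Examples

Write $\rho=1-\kappa$, and let $U$ denote a matrix with rows $u_1^\top,\dots,u_p^\top$.

**Example I** (Theorem 2.2). Let $n=\lceil C_0\log p\rceil$, and draw the $u_j$ independently from $\mathcal N(0,I_n/n)$. Let $\Sigma$ be the correlation matrix of $\tau I+UU^\top$, where $\tau$ is a large constant multiple of $1/\rho$.

For equal weights, a typical support is easily seen to fail when $s$ is large. The difficulty is that the weights are chosen after $U$, may have many scales, and may favour a small, atypical family of supports. The proof therefore uses a property of *every* subset of at least $n^6$ loadings: a suitable multiple of the convex hull of their differences comes close to a typical Gaussian vector. This is a uniform, approximate version of the fact that random polytopes contain Euclidean balls [16]. We then arrange any large family of supports in a tree and descend it with random signs, as in sequential Rademacher averages [17], to find a support that fails.

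**Example II** (Theorem 2.3). Take unit vectors $u_j\in\mathbb R^s$, any $s$ of which are linearly independent. Set $\Sigma=(1-\theta)UU^\top+\theta I$ for a small $\theta>0$.

**Example III** (Theorem 2.4). Set $\Sigma=I+\rho G/(3\sqrt p)$, where $G$ is symmetric with zero diagonal and independent standard normal entries above the diagonal.

## 4. Conclusion

Under (C1)–(C4), with $s$ fixed and $p$ large, the guarantee of one support per size in [1] can be raised to $p^{\nu/8}$ supports throughout $\mathcal C_p(\kappa)$. No choice of non-random weights, network and tuning improves the order of this exponent.

The constant $C$ from our proof is very large, so Theorem 2.2 gives an order of growth and not a usable numerical bound. Selectability requires success for all coefficients on a support, and particular coefficients may behave better. Weights or tuning computed from the sample being fitted are not covered. The sharp constant in Theorem 2.2 remains open, as does the worst-case order of $V_s$ when $s$ grows with $p$.

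## Appendices

### Appendix 1. Proof of Proposition 2.1

Let $B(t)$ be an orthonormal basis of $\mathcal S_K$, identify $\beta$ with its coefficient vector, and put $W_{im}=(1,X_{im}^\top)^\top\otimes B(t_{im})$. Any minimizer $\hat\beta$ satisfies

$$\frac1N\sum_{i,m}\psi_{im}X_{im}^{(l)}g(t_{im})=\lambda_1w_l\langle z_l,g\rangle+\lambda_2\langle(L\hat\beta)_l,g\rangle,\qquad g\in\mathcal S_K,\ 0\le l\le p.\tag{A1}$$

Here $(L\hat\beta)_0=0$, and $\psi_{im}\in[-1,1]$ is the sign of the residual when that residual is nonzero. Also $z_l\in\mathcal S_K$ has $\|z_l\|\le1$, with $z_l=\hat\beta_l/\|\hat\beta_l\|$ when $\hat\beta_l\ne0$.

Given the times and covariates, the responses have a joint density. Hence, almost surely, the following holds for every $\beta$: the rows $W_{im}$ with zero residual, restricted to the nonzero groups of $\beta$, are linearly independent. Otherwise the corresponding responses would lie in one of finitely many proper subspaces.

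**Proof of (a).** Let $k$ attain $\iota(\mathcal A,w)$, and write $b_j=b^{\mathcal A}_{kj}$. For $j\in\mathcal A$, put

$$\alpha_j=\lambda_1w_jb_j,\qquad\gamma_j=\lambda_2\Big(\sum_{l\in\mathcal A}b_lL_{lj}-L_{kj}\Big).$$

Choose $a_j\in\{a,1\}$ to maximize $\mu_j=|\alpha_j+\gamma_ja_j|$. Then $|\alpha_j|\le\mu_j(1+a)/(1-a)\le2\mu_j$ and $|\gamma_j|\le3\mu_j$. Choose $\sigma_j\in\{\pm1\}$ with $\sigma_j(\alpha_j+\gamma_ja_j)=\mu_j$. Set $\beta_j^*\equiv\sigma_ja_j$ on $\mathcal A$, and set all other coefficients to zero.

Let $\eta=a^2/5$. On $\mathcal E_\eta$ we have $\|z_j-\sigma_j\|\le2\eta/a$ for $j\in\mathcal A$, so

$$D:=\sum_{j\in\mathcal A}\langle\alpha_jz_j+\gamma_j\hat\beta_j,1\rangle\ge\Big(1-\frac{4\eta}a-3\eta\Big)\sum_j\mu_j\ge\frac{(1-a)^2}{1+a}\sum_j|\alpha_j|>\lambda_1w_k.$$

Let $\xi_{im}=X^{(k)}_{im}-\sum_jb_jX^{(j)}_{im}$. Combining the equations (A1) with $g=1$ gives

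$$N^{-1}\sum_{i,m}\psi_{im}\xi_{im}=\lambda_1w_k\langle z_k,1\rangle-D<0.\tag{A2}$$

Now reflect every $Z_{im}$ in the span of the columns of $\Sigma^{1/2}$ indexed by $\mathcal A$. This preserves the law of the data, the responses and the covariates in $\mathcal A$. It changes the sign of every $\xi_{im}$.

Suppose that $\mathcal E_\eta$ holds for both data sets. Their objectives agree on functions supported in $\mathcal A$, so the same $\hat\beta$ minimizes both. By linear independence, the equations (A1) for the nonzero groups determine $\psi$, which is therefore also the same for both. Then (A2) holds for both $\xi$ and $-\xi$, which is impossible. Thus $\mathcal E_\eta$ and its reflection are almost surely disjoint, and $\Pr(\mathcal E_\eta)\le1/2$.

If $\limsup_N\iota(\mathcal A,w^{(N)})>1$, this argument applies with one small $a$ for infinitely many $N$. One of the finitely many possible $\beta^*$ occurs infinitely often, so $\mathcal A$ is not selectable. ∎

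**Proof of (b).** Let $S(\beta)=\sum_mE\{\operatorname{sign}(Y_{1m}-W_{1m}^\top\beta)W_{1m}\}$. A VC-subgraph class of index $v$, bounded by $D$, has expected uniform deviation $O(D\sqrt{v/N})$ [18, Theorems 2.6.7 and 2.14.1]. The functions $\operatorname{sign}(y-W^\top\beta)W^\top e$ with $\|e\|\le1$ have $v=O(K)$ and $D=O(\sqrt K)$. At most $(p+1)K$ residuals vanish. Applying the bound to each visit gives, uniformly over $\beta$ and its admissible $\psi$,

$$\Big\|N^{-1}\sum_{i,m}\psi_{im}W_{im}-S(\beta)\Big\|=O_p(K/\sqrt N+K^{3/2}/N)=o_p(\lambda_1).$$

Let $\beta^K$ approximate $\beta^*$ as in (C4), keeping zero components at zero. Note that $1/K=o(\lambda_1)$ and $\lambda_1\sqrt K\to0$. For fixed $r$, the fitted functions with $\|\beta-\beta^K\|\le r\lambda_1$ therefore converge uniformly to the true one. By (C3), uniformly on this ball,

$$S(\beta)=-c\{\operatorname{diag}(1,\Sigma)\otimes I\}(\beta-\beta^K)+o(\lambda_1),\qquad c=2Mf(0).$$

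For large $r$, with probability tending to one, every subgradient of $Q$ on the boundary has positive inner product with $\beta-\beta^K$. By convexity, all minimizers then lie in the ball. They are thus consistent and nonzero on $\mathcal A$.

Write $\Sigma^{\mathcal A}$ for the Schur complement of $\Sigma_{\mathcal{AA}}$ in $\Sigma$. For $k\notin\mathcal A$, (A1) yields

$$\lambda_1\Big(w_kz_k-\sum_{j\in\mathcal A}b^{\mathcal A}_{kj}w_jz_j\Big)=-c\sum_{l\notin\mathcal A}\Sigma^{\mathcal A}_{kl}\hat\beta_l+o_p(\lambda_1).$$

Take the inner product with $\hat\beta_k$ and sum over $k\notin\mathcal A$. Since $\Sigma^{\mathcal A}\succ0$,

$$\{1-\iota(\mathcal A,w)\}\sum_{k\notin\mathcal A}w_k\|\hat\beta_k\|\le o_p(1)\sum_{k\notin\mathcal A}\|\hat\beta_k\|.$$

These components therefore vanish with probability tending to one. ∎

There are finitely many supports, so Proposition 2.1 gives, for every $\varepsilon>0$,

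$$\max_w\#\{\mathcal A:|\mathcal A|=s,\ \iota(\mathcal A,w)<1\}\le V_s(\Sigma)\le\max_w\#\{\mathcal A:|\mathcal A|=s,\ \iota(\mathcal A,w)\le1+\varepsilon\}.\tag{A3}$$

The same holds for $V(\Sigma)$ without the restriction on size. The remaining proofs bound these counts.

### Appendix 2. Proof of Theorem 2.2

We begin with three lemmas.

**Lemma A.1:** *Let $P$ and $T$ be disjoint and $v\in(0,\infty)^T$. There is one $w$ such that $\iota(P\cup F,w)<1$ for every $F\subset T$ satisfying*

$$\sum_{j\in F}|b^{P\cup F}_{kj}|v_j<v_k\quad\text{for all }k\in T\setminus F.$$

*Moreover, $(b^{P\cup F}_{kj})_{j\in F}=\Sigma^P_{kF}(\Sigma^P_{FF})^{-1}$.*

**Proof.** Take $w=\varepsilon$ on $P$, $w=v$ on $T$ and $w=1/\varepsilon$ elsewhere, with $\varepsilon$ small. The formula follows from block inversion. ∎

Fix $\delta=10^{-7}$, $\tau=1024/(\delta^2\rho)$ and $s'=\lceil20s/\delta^2\rceil$. Let $U_E$ have rows $u_j^\top$, $j\in E$. Let $g$ be standard normal in $\mathbb R^n$, and define

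$$\mathcal H_\eta(T)=\frac{180\,n}{\eta\sqrt{\log|T|}}\operatorname{conv}\{u_j-u_k:j,k\in T\}.$$

We use two standard results [19].

- *Gaussian concentration.* A 1-Lipschitz function of $g$ exceeds its mean, or its median, by more than $x$ with probability at most $e^{-x^2/2}$.
- *The Dvoretzky–Milman theorem.* There is an absolute $c>0$ with the following property. If a symmetric convex body $\Theta$ in the unit ball has $E\max_{\theta\in\Theta}\langle g,\theta\rangle\ge a\sqrt n$, and $d\le ca^2n$, then its orthogonal projection on some $d$-dimensional subspace contains the centred ball of radius $a/2$.

Also, since $Ee^{-10|g_1|}\le1/10$, Markov's inequality gives, for independent standard normal variables,

$$\Pr(|g_1|+\dots+|g_d|\le d/10)\le(e/10)^d\le e^{-d}.\tag{A4}$$

**Lemma A.2:** *For a large absolute $C_0$ and fixed $s$, the vectors of Example I have the following properties with probability tending to one as $p\to\infty$.*

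*(P1) If $|E|\le s'$, then $U_E$ is within Frobenius distance $\delta\sqrt{|E|}/4$ of a matrix with operator norm at most 2. In particular, $\|u_j\|\le3$ for all $j$.*

*(P2) If $|T|\ge n^6$ and $\eta\in\{\delta,1/20\}$, then $E_g\operatorname{dist}(g,\mathcal H_\eta(T))\le\eta\sqrt n$.*

**Proof.** For large $n$, the distance in (P1) has median zero. It is $n^{-1/2}$-Lipschitz in the underlying standard normal entries. A given $E$ therefore fails with probability at most $e^{-n\delta^2|E|/32}\le p^{-2|E|}$. A union bound proves (P1).

Suppose that (P1) holds and that (P2) fails for $T$ and $\eta$. Put $m=|T|$, $r=\eta/4$ and $\ell=\lfloor\frac12\log m\rfloor\ge\frac14\log m$. Define

$$\Theta=\Big\{\theta:\|\theta\|\le1,\ \max_{x\in\mathcal H_\eta(T)}\langle x,\theta\rangle\le\sqrt n\Big\}.$$

By duality,

$$\operatorname{dist}(g,\mathcal H_\eta(T))=\max_{\|\theta\|\le1}\Big\{\langle g,\theta\rangle-\max_{x\in\mathcal H_\eta(T)}\langle x,\theta\rangle\Big\}\le\max_{\theta\in\Theta}\langle g,\theta\rangle+(\|g\|-\sqrt n)_+.$$

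The last term has mean at most one, so $E\max_\Theta\langle g,\theta\rangle\ge\eta\sqrt n/2$.

Let $d$ be the least multiple of $\ell$ that is at least $12\log p$. Then $d\le13\log p$. If $C_0$ is large, the projection of $\Theta$ on some $d$-dimensional subspace contains the ball of radius $r$. Split an orthonormal basis of this subspace into blocks of size $\ell$. For each block and each sign vector $\sigma$ on it, choose a point of $\Theta$ that projects to $r\sigma/\sqrt\ell$. This gives a set $\Theta_0$ of at most $n\sqrt m$ points. Let

$$\mathcal P=\{x:|\langle x,\theta\rangle|\le r\sqrt\ell/10\text{ for all }\theta\in\Theta_0\}.$$

A point of $\mathcal P$ in the subspace has $\ell_1$ norm at most $\ell/10$ on each block. By (A4), this central section has $d$-dimensional Gaussian measure at most $e^{-d}$. The measure of a parallel section is an even, log-concave function of its offset, by Prékopa's theorem, so it is largest at offset zero. Hence $\Pr(g\in\mathcal P)\le p^{-12}$.

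Split $T$ into $\lfloor m/2\rfloor$ disjoint consecutive pairs $(j,k)$, and form the vectors $x=\sqrt{n/2}\,(u_j-u_k)$. They satisfy $\|x\|\le5\sqrt n$ by (P1). They also satisfy $|\langle x,\theta\rangle|\le r\sqrt\ell/30$ for $\theta\in\Theta$, by the definition of $\Theta$. Round each point of $\Theta_0$ to a fixed $1/n$-net of the unit ball with at most $(3n)^n$ points. For large $n$, all the vectors $x$ lie in

$$\mathcal P'=\{x:\|x\|\le5\sqrt n,\ |\langle x,\theta'\rangle|\le r\sqrt\ell/15\text{ for all rounded points }\theta'\},$$

and $\mathcal P'\subset\mathcal P$.

Given $m\ge n^6$ and $\eta$, the set $\mathcal P'$ belongs to a non-random list of at most $(3n)^{n^2\sqrt m}\le e^m$ sets, each of Gaussian measure at most $p^{-12}$. For fixed $T$, the vectors $x$ are independent and standard normal. The probability that (P1) holds and (P2) fails is therefore at most

$$2\sum_{m\ge n^6}p^me^mp^{-12\lfloor m/2\rfloor}\to0.\qquad∎$$

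Fix vectors satisfying (P1) and (P2). Define

$$R_{\mathcal A}=\tau(\tau I+U_{\mathcal A}^\top U_{\mathcal A})^{-1},\qquad\phi_{\mathcal A}(x)=x^\top(I-R_{\mathcal A})x.$$

Call $\{j\in\mathcal A:\phi_{\mathcal A}(u_j)\le\delta^2\}$ the *core* of $\mathcal A$. Since $0\preceq R_{\mathcal A}\preceq I$, every $j$ in the core satisfies

$$\|(I-R_{\mathcal A})u_j\|\le\delta.\tag{A5}$$

**Lemma A.3:** *At most $(s')^s$ supports of size $s$ have the same core.*

**Proof.** Let $J$ be a proper subset of $\mathcal A$ that contains the core, and put $E=\mathcal A\setminus J$. Let $\Pi$ be the orthogonal projection on the span of $\{u_j:j\in J\}$. We have

$$\phi_{\mathcal A}(x)=\|x\|^2-\min_c\{\|x-U_{\mathcal A}^\top c\|^2+\tau\|c\|^2\}.$$

Applying $I-\Pi$ to the residual can only decrease the minimum. Summing over $x=u_j$, $j\in E$, gives

$$\sum_{j\in E}\phi_{\mathcal A}(u_j)\le\sum_{j\in E}\|\Pi u_j\|^2+\sum_{i=1}^{|E|}\frac{\omega_i^4}{\tau+\omega_i^2},$$

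where the $\omega_i$ are the singular values of $U_E(I-\Pi)$. By (P1) and Mirsky's inequality, $\sum_i(\omega_i-2)_+^2\le\delta^2|E|/16$. Separating the cases $\omega\le4$ and $\omega>4$ shows that

$$\omega^4/(\tau+\omega^2)\le256/\tau+4(\omega-2)_+^2.$$

The sum over singular values is thus at most $\delta^2|E|/2$. Every $j\in E$ has $\phi_{\mathcal A}(u_j)>\delta^2$, so some $j\in E$ has $\|\Pi u_j\|^2>\delta^2/2$.

Fewer than $s'$ indices in $\{1,\dots,p\}$ have this last property. Otherwise (P1), applied to $s'$ of them, would give $\delta\sqrt{s'/2}<2\sqrt s+\delta\sqrt{s'}/4$, contrary to $s'\ge20s/\delta^2$. Thus $\mathcal A$ is obtained from its core in at most $s$ steps, with fewer than $s'$ choices at each step. ∎

**Proof of Theorem 2.2(b).** The matrix of Example I has smallest eigenvalue at least $\tau/(\tau+9)\ge\kappa$. Multiplying a covariate and its weight by the same positive number leaves $\iota$ unchanged. We may therefore compute with $\tau I+UU^\top$, for which

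$$b^{\mathcal A}_{kj}=\langle u_k,R_{\mathcal A}u_j\rangle/\tau.$$

Fix $w$, and let $\mathcal F$ be the family of supports of size $s$ with $\iota(\mathcal A,w)\le2$. We show that $\log|\mathcal F|\le C'\tau^2n$ for an absolute $C'$. We may assume $\log|\mathcal F|\ge2n$. Throughout, $p$ is large in terms of $s$.

*Step 1: a common set of irrelevant covariates.* Relabel so that $w_1\le\dots\le w_p$. Let $m^*$ minimize $w_m^2/\log m$ over $n^{14}\le m\le p$, and rescale $w$ so that the minimum is one. Then

$$w_j\ge\sqrt{\log j}\quad(j\ge n^{14}),\qquad w_k\le\sqrt{\log m^*}\quad(k\le m^*).\tag{A6}$$

Every support misses a residue class modulo $s+1$. Keep at least $|\mathcal F|/(s+1)$ supports that miss the same class, and let $T$ be the part of this class in $\{1,\dots,m^*\}$. Then $|T|\ge\sqrt{m^*}\ge n^6$. For every retained $\mathcal A$ and every $k\in T$,

$$\sum_{j\in\mathcal A}w_j|\langle u_k,R_{\mathcal A}u_j\rangle|\le2\tau w_k\le2\tau\sqrt{2\log|T|}.$$

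By convexity,

$$\sum_{j\in\mathcal A}w_j|\langle x,R_{\mathcal A}u_j\rangle|\le1020\,\tau n/\delta\qquad\text{for all }x\in\mathcal H_\delta(T).\tag{A7}$$

*Step 2: a regular tree.* List each core in increasing order as $(j_1,\dots,j_q)$. By Lemma A.3 and the pigeonhole principle, we can arrange the following while losing a factor that depends only on $s$:

- the retained supports have distinct cores of a common length $q$;
- their Gram matrices of $(u_{j_i})_{i\le q}$ agree entrywise to within $\delta^2/s$;
- so do their Gram matrices of $((I-R_{\mathcal A})u_{j_i})_{i\le q}$.

Regard the cores as the leaves of their prefix tree. For $i=q,\dots,1$, group the nodes of depth $i-1$ by the dyadic range of their number of children. Keep the group with the most leaves, and trim each of its nodes to $d_i$ children, where $d_i$ is the lower end of the range. Each step loses a factor of at most $2(1+\log_2p)$. In the resulting tree, every node of depth $i-1$ has exactly $d_i$ children.

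Set $h_i=\log d_i$ if $\log d_i\ge\sqrt n$, and $h_i=0$ otherwise. Then $H=\sum_ih_i$ satisfies $H\ge\log|\mathcal F|-O_s(\sqrt n)$, so

$$n\le\tfrac12\log|\mathcal F|\le H\le sn.$$

Put $\alpha=n/(200H)$. At each node of depth $i-1$, keep only the $\lceil e^{\alpha h_i}\rceil$ children with the largest indices. The tree now has at most $s2^se^{n/200}$ internal nodes.

If $h_i>0$, the number of retained children lies between $n^6$ and $d_i/2$. Their indices are therefore at least $d_i/2\ge e^{h_i/2}\ge n^{14}$. By (A6), every remaining path satisfies

$$w_{j_i}\ge\sqrt{h_i/2},\qquad i=1,\dots,q.\tag{A8}$$

*Step 3: one Gaussian vector for all nodes.* Let $J$ be the set of children of a node of depth $i-1$ with $h_i>0$. By (P2) and concentration,

$$\Pr\{\operatorname{dist}(g,\mathcal H_{1/20}(J))>\sqrt n/4\}\le e^{-n/50}.$$

Take a union bound over the nodes, and apply Markov's inequality to (P2) for $T$. We can then fix $g$ and a point $x\in\mathcal H_\delta(T)$ such that

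$$\tfrac34\sqrt n\le\|g\|\le\tfrac32\sqrt n,\qquad\|x-g\|\le2\delta\sqrt n,$$

and $\operatorname{dist}(g,\mathcal H_{1/20}(J))\le\sqrt n/4$ for every such $J$.

The point of $\mathcal H_{1/20}(J)$ nearest to $g$ has inner product at least $\|g\|(\|g\|-\sqrt n/4)\ge3n/8$ with $g$. Since $\log|J|\ge\alpha h_i$, it follows that

$$\max_{j\in J}\langle u_j,g\rangle-\min_{j\in J}\langle u_j,g\rangle\ge\sqrt{\alpha h_i}/9600.\tag{A9}$$

*Step 4: a random path.* Let $\sigma_1,\dots,\sigma_q$ be independent uniform signs. Starting at the root, choose at step $i$ the child $j_i$ that maximizes $\sigma_i\langle u_j,g\rangle$, breaking ties by index. Let $\mathcal A$ be the support at the resulting leaf, and put $v=\sum_i\sigma_i\sqrt{h_i}\,u_{j_i}$.

Given the earlier signs, the mean of $\sigma_i\langle u_{j_i},g\rangle$ is half the left side of (A9). Hence

$$E\langle g,v\rangle\ge\sqrt\alpha H/19200\ge30\delta\sqrt{nH}.$$

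The path depends on the signs, but its two Gram matrices are nearly constant. Replacing them by those of one fixed leaf changes each of $\|v\|^2$ and $\|(I-R_{\mathcal A})v\|^2$ by at most $(\delta^2/s)(\sum_i\sqrt{h_i})^2\le\delta^2H$. After this replacement, the cross terms have mean zero. By (P1) and (A5),

$$E\|v\|^2\le10H,\qquad E\|(I-R_{\mathcal A})v\|^2\le2\delta^2H.$$

Therefore

$$\begin{aligned}E\langle x,R_{\mathcal A}v\rangle&\ge E\langle g,v\rangle-\|g\|\,E\|(I-R_{\mathcal A})v\|-\|x-g\|\,E\|v\|\\&\ge\big(30-\tfrac32\sqrt2-2\sqrt{10}\big)\delta\sqrt{nH}\ge21\delta\sqrt{nH}.\end{aligned}$$

On the other hand, (A7) and (A8) give $\langle x,R_{\mathcal A}v\rangle\le1020\sqrt2\,\tau n/\delta$ on every path. Thus $H\le(69\tau/\delta^2)^2n$, and

$$\log|\mathcal F|\le2H\le C\rho^{-2}\log p$$

for an absolute $C\ge1$. Since also $|\mathcal F|\le p^s$, the result follows from (A3). ∎

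**Proof of Theorem 2.2(a).** Let $q=\lfloor\nu/4\rfloor$. If $q=0$, the claim follows from Theorem 2.3, proved below. Otherwise $q>\nu/8$, and it suffices to find $c(s,\kappa)p^q$ supports.

Write $\Sigma=\kappa I+UU^\top$, where now $\|u_j\|^2=\rho$. Let $\eta>0$ be small in terms of $s$ and $\kappa$. Choose $\theta$ to maximize

$$\log\Big(p^{-1}\sum_je^{\langle\theta,u_j\rangle}\Big)-\eta^4\|\theta\|^2/2,$$

and define probabilities $\mu_j\propto e^{\langle\theta,u_j\rangle}$. Comparison with $\theta=0$ gives $\|\theta\|\le2\eta^{-4}$, so $\max_j\mu_j\le e^{4/\eta^4}/p$. The second-order condition gives $\operatorname{Cov}_\mu(u_j)\preceq\eta^4I$.

Let $\bar u=\sum_j\mu_ju_j$, $a=\|\bar u\|^2\le\rho$ and $z_j=u_j-\bar u$. For independent draws $j,k$ from $\mu$, both $\langle\bar u,z_j\rangle$ and $\langle z_j,z_k\rangle$ have second moment at most $\eta^4$. Put $T_0=\{j:|\langle\bar u,z_j\rangle|\le\eta\}$.

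With probability at least $1/2$, $s$ independent draws are distinct, lie in $T_0$, and satisfy $|\langle z_j,z_k\rangle|\le\eta$ in pairs. Fix the first $s-q$ draws so that the conditional probability is still at least $1/2$, and call their set $P$. At least $(\max_j\mu_j)^{-q}/(2\,q!)$ sets $F$ complete $P$ to such a support $\mathcal A=P\cup F$.

On $T_0$ we have $\|z_j\|^2=\rho-a+O(\eta)$. For $k\in T_0\setminus\mathcal A$, with constants depending only on $s$ and $\kappa$,

$$\Sigma_{\mathcal{AA}}=(1-a)I+a\mathbf 1\mathbf 1^\top+O(\eta),\qquad\Sigma_{\mathcal Ak}=a\mathbf 1+y+O(\eta),$$

where $y_j=\langle z_j,z_k\rangle$. Near-orthogonality of the $z_j$, $j\in\mathcal A$, gives $\|y\|\le\rho-a+O(\eta)$. It follows that

$$\sum_{j\in F}|b^{\mathcal A}_{kj}|\le\frac{qa}{1-a+sa}+\sqrt q\,\frac{\rho-a}{1-a}+O(\eta)\le\frac qs+\rho\sqrt q+O(\eta)\le\frac34+O(\eta)<1.$$

Apply Lemma A.1 with $T=T_0\setminus P$ and $v=1$, and then (A3). ∎

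### Appendix 3. Proofs of Theorems 2.3 and 2.4

**Proof of Theorem 2.3.** Take $|P|=s-1$, $T=P^c$ and $v_j=(\Sigma^P_{jj})^{1/2}$. For $F=\{j\}$, the ratio $|b^{P\cup F}_{kj}|v_j/v_k$ is an absolute partial correlation, so it is less than one. Lemma A.1 gives $p-s+1$ supports.

For the converse, use Example II. Consider supports $\mathcal A,\mathcal A'$ of size $s$ with $|\mathcal A\setminus\mathcal A'|\ge2$. Form the square matrices $B=(b^{\mathcal A}_{kj})$ and $B'=(b^{\mathcal A'}_{jk})$, where $j\in\mathcal A\setminus\mathcal A'$ and $k\in\mathcal A'\setminus\mathcal A$.

At $\theta=0$, these are inverse changes of basis modulo the span of the shared vectors. All their entries are nonzero by general position. With absolute values taken entrywise, $|B'||B|$ therefore has diagonal entries at least one and positive off-diagonal entries. By continuity, there are $\theta,\varepsilon>0$ such that all its row sums exceed $(1+\varepsilon)^2$, for all such pairs.

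If both supports had $\iota\le1+\varepsilon$, we would have $|B'||B|w\le(1+\varepsilon)^2w$ on $\mathcal A\setminus\mathcal A'$. This fails at the index with the smallest weight. Hence any two supports with $\iota\le1+\varepsilon$ share $s-1$ elements. Such a family either has $s-1$ common elements or lies within a set of size $s+1$. It has at most $\max\{p-s+1,s+1\}=p-s+1$ members, and (A3) completes the proof. ∎

**Proof of Theorem 2.4(a).** Start with $P=\emptyset$. While some row $k$ of $\Sigma^P$ has squared norm greater than 2, add $k$ to $P$. This decreases the trace by $\sum_j(\Sigma^P_{jk})^2/\Sigma^P_{kk}>2$, so the process stops with $|P|\le p/2$. The matrix $\Gamma=\Sigma^P$ then satisfies $\Gamma\succeq\kappa I$, and its rows have squared norm at most 2.

Join $j\ne k$ when $|\Gamma_{jk}|>\kappa/32$. This graph has degree at most $2048/\kappa^2$, so it has an independent set $T$ with $|T|\ge c'_\kappa p$. Draw $q=\lfloor\kappa\sqrt{|T|}/6\rfloor$ independent uniform elements $j_1,\dots,j_q$ of $T$.

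For $k\in T$, put $y_i=|\Gamma_{kj_i}|1\{j_i\ne k\}$. Then $y_i\le\kappa/32$, $Ey_i^2\le2/|T|$ and $qEy_i\le\kappa/4$. With $\theta=(8/\kappa)\log p$, we have $e^{\theta y_i}\le1+\theta y_i+\theta^2p^{1/4}y_i^2$. Hence

$$\Pr\Big(\sum_iy_i\ge\kappa/2\Big)\le\exp\{-\theta\kappa/4+2q\theta^2p^{1/4}/|T|\}=(1+o(1))p^{-2}.$$

A repeated draw has probability at most $1/36$. With probability at least $1/2$, the draws therefore form a set $F$ of size $q$ with $\sum_{j\in F\setminus\{k\}}|\Gamma_{kj}|<\kappa/2$ for all $k\in T$.

For such $F$, diagonal dominance gives $\|\Gamma_{FF}c\|_1\ge(\kappa/2)\|c\|_1$ for every $c$. Thus $\|\Gamma_{FF}^{-1}\Gamma_{Fk}\|_1<1$ for $k\in T\setminus F$, as in the cumulative coherence argument of [13]. There are at least $\frac12(|T|/q)^q\ge\exp(c_\kappa\sqrt p\log p)$ such sets. Apply Lemma A.1 with $v=1$. ∎

**Proof of Theorem 2.4(b).** Use Example III, and put $\zeta=\rho/(3\sqrt p)$ and $q=\lceil41/\zeta\rceil$. With probability tending to one, $G$ has operator norm at most $3\sqrt p$, so the spectrum of $\Sigma$ lies in $[\kappa,2-\kappa]$.

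Fix $\mathcal A$, $J\subset\mathcal A$ and $D\subset\mathcal A^c$ with $|J|=|D|=q$. Condition on $\Sigma_{\mathcal{AA}}$, assuming that its spectrum lies in this interval. The vectors $(b^{\mathcal A}_{kj})_{j\in J}$, $k\in D$, are then independent centred normal vectors with covariance $\zeta^2(\Sigma_{\mathcal{AA}}^{-2})_{JJ}\succeq\zeta^2I/4$.

By Anderson's inequality, increasing the covariance cannot increase the probability of a symmetric convex set. Thus (A4) gives

$$\Pr\Big(\sum_{k\in D}\sum_{j\in J}|b^{\mathcal A}_{kj}|\le\zeta q^2/20\Big)\le e^{-q^2}.$$

There are at most $4^p$ triples $(\mathcal A,J,D)$, and $4^pe^{-q^2}\to0$. Since $\zeta q^2/20>2q$, we can fix $\Sigma$ with the required spectrum for which all these sums exceed $2q$.

Now order the covariates by increasing weight. If $q$ non-members of $\mathcal A$ all precede $q$ members, then $\iota(\mathcal A,w)>2$. Suppose instead that $\iota(\mathcal A,w)\le2$. Let $m$ be the position of the $q$th non-member, with $m=p$ if there is none. Then $\mathcal A$ differs from $\{1,\dots,m\}$ in at most $2q$ places. There are at most $p(p+1)^{2q}\le\exp(C_\kappa\sqrt p\log p)$ such supports, and (A3) completes the proof. ∎
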